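# A short proof of asymptotic normality for the recursive copula estimator, under a corrected bandwidth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the central limit theorem of Camirand Lemyre and Decrouez (2021) for their recursive copula estimator, for i.i.d. data and under their smoothness conditions. The argument uses no limit theorem from stochastic approximation, covers the excluded value $\kappa=1$, and represents the estimator as a weighted sum of independent variables. It requires the sum of the first $n$ squared bandwidths of the quantile update to be $o(n^{1/2})$. This is slightly more than the published condition, under which the theorem is shown to be false. For bandwidths tending to zero, the correction cannot be weakened in general.

*Keywords:* Asymptotic theory; Copula; Hardy's inequality; Recursive methods; Stochastic approximation

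## 1. Introduction

Let $\mathbf X_i=(X_{i,1},\dots,X_{i,d})^\top$, $i\ge1$, be i.i.d. random vectors with distribution function $F$ and continuous marginals $F_1,\dots,F_d$. For $\mathbf u\in(0,1)^d$, put $q_j^{u_j}\equiv F_j^{-1}(u_j)$ and $q^{\mathbf u}\equiv(q_1^{u_1},\dots,q_d^{u_d})^\top$, so that the copula of $F$ is $C(\mathbf u)=F(q^{\mathbf u})$. Camirand Lemyre and Decrouez (2021), hereafter CLD, estimate $C(\mathbf u)$ by the proportion of observations that fall, on arrival, below a running estimate of $q^{\mathbf u}$. The running estimate is the smoothed Robbins–Monro quantile of Amiri and Thiam (2014); see Tierney (1983) for an earlier adaptive scheme.

The main theorem of CLD asserts that this estimator is asymptotically normal. Their proof, the only one we know of, stacks linear combinations of the copula and quantile errors at $k$ points into a recursion of dimension $2k$. The change of variables is singular when the tuning constant $\kappa$ equals 1. They then invoke the consistency theorem of Amiri and Thiam (2014) and the central limit theorem of Fabian (1968). The latter rests in turn on a truncation argument and on a recursion for characteristic functions; see Renlund (2011) for a detailed account in dimension one.

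Here we treat one coordinate at a time. Multiplied by $n^{1/\kappa}$, the quantile recursion telescopes, and a single weighted $\ell^1$ inequality, applied path by path, disposes of the remainder. The estimator then reduces to a sum of independent variables. Consistency is proved along the way, so that the only probabilistic limit theorems needed are the convergence of $L^2$-bounded martingales and Lindeberg's theorem.

The ingredients have a long history. Writing a Robbins–Monro process as a weighted sum of its noise terms goes back to Sacks (1958), and was developed by Kersting (1977) and Ruppert (1982). Exchanging sums to handle averaged iterates is familiar from Polyak and Juditsky (1992). The inequality is the $\ell^1$ case of the weighted Hardy inequality. Our consistency step follows classical arguments, in the spirit of Blum (1954) for the quantile and Parzen (1962) for the density.

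## 2. Definition of the recursive estimator

Take a probability density $K$ with distribution function $H$, and write $K_h(x)\equiv K(x/h)/h$. Let $b_n=(b_{n,1},\dots,b_{n,d})$ and $\tilde h_n=(\tilde h_{n,1},\dots,\tilde h_{n,d})$ be positive deterministic bandwidths, and fix $\kappa\in(0,2)$ and $\nu,\mu_1,\dots,\mu_d>0$. Starting from constants $\mathcal Q_{0,j}^{u_j}$ and $a_{0,j}^{u_j}\ge\mu_j$, set

$$\mathcal Q_{n,j}^{u_j}=\mathcal Q_{n-1,j}^{u_j}+\frac{u_j-H\{(\mathcal Q_{n-1,j}^{u_j}-X_{n,j})/b_{n,j}\}}{n\kappa\,a_{n-1,j}^{u_j}},\tag{2.1}$$

where

$$a_{n,j}^{u_j}=\max\big[\mu_j,\min\{f_{n,j}^{u_j},\nu(\log n+1)\}\big],\qquad f_{n,j}^{u_j}=\frac1n\sum_{i=1}^nK_{\tilde h_{i,j}}(\mathcal Q_{i-1,j}^{u_j}-X_{i,j}).$$

With $\boldsymbol{\mathcal Q}_n^{\mathbf u}\equiv(\mathcal Q_{n,1}^{u_1},\dots,\mathcal Q_{n,d}^{u_d})^\top$, the estimator of CLD is

$$C_n(\mathbf u)=\frac1n\sum_{i=1}^n\mathbf 1(\mathbf X_i\le\boldsymbol{\mathcal Q}_{i-1}^{\mathbf u}).\tag{2.2}$$

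## 3. Asymptotic normality

Write $C^{(j)}=\partial C/\partial u_j$, and introduce the bounded centered variables

$$A_i^{\mathbf u}\equiv\mathbf 1(\mathbf X_i\le q^{\mathbf u})-C(\mathbf u),\qquad B_i^{\mathbf u}\equiv\sum_{j=1}^dC^{(j)}(\mathbf u)\{\mathbf 1(X_{i,j}\le q_j^{u_j})-u_j\}.$$

The three covariance functions of CLD are then

$$\sigma^{(1)}(\mathbf u,\mathbf v)=\mathbf E(A_1^{\mathbf u}A_1^{\mathbf v}),\qquad\sigma^{(2)}(\mathbf u,\mathbf v)=\mathbf E(B_1^{\mathbf u}A_1^{\mathbf v}),\qquad\sigma^{(3)}(\mathbf u,\mathbf v)=\mathbf E(B_1^{\mathbf u}B_1^{\mathbf v}).$$

Their conditions are as follows. As usual, smoothness on a closed set means smoothness on a neighborhood of it.

$(\mathcal B)$ For each $j$, $\tilde h_{n,j}\to0$, $\sum_n(n\tilde h_{n,j})^{-2}<\infty$, and $\sum_nn^{\delta-1}b_{n,j}^2<\infty$ whenever $\delta<1/2$.

$(\mathcal K)$ The density $K$ is Lipschitz, with mean zero and finite variance $\tau$.

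$(\mathcal D)$ For some $[a,b]\subset(0,1)$, each $F_j$ has a positive, twice continuously differentiable density $f_j$ on $[F_j^{-1}(a),F_j^{-1}(b)]$, and $F$ is twice continuously differentiable on the product of these intervals.

We add the following condition, in which $|\cdot|$ is the Euclidean norm.

$(\mathcal B^\circ)$ $\beta_n\equiv n^{-1/2}\sum_{i=1}^n|b_i|^2\to0$.

By Kronecker's lemma, $(\mathcal B^\circ)$ holds if the last series in $(\mathcal B)$ also converges at $\delta=1/2$. For $b_{n,j}\propto n^{-r}$, Condition $(\mathcal B)$ asks for $r\ge1/4$ and $(\mathcal B^\circ)$ for $r>1/4$. The simulations of CLD use the rate $r=0.26$.

**Theorem 1.** *Assume $(\mathcal B)$, $(\mathcal B^\circ)$, $(\mathcal K)$ and $(\mathcal D)$, and let $\kappa\in(0,2)$. Put $w(s)\equiv\kappa^{-1}\int_s^1t^{1/\kappa-2}\,dt$. At every $\mathbf u\in[a,b]^d$ such that $\mu_j<f_j(q_j^{u_j})$ for all $j$,*

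$$n^{1/2}\{C_n(\mathbf u)-C(\mathbf u)\}=n^{-1/2}\sum_{i=1}^n\{A_i^{\mathbf u}-w(i/n)B_i^{\mathbf u}\}+o_P(1).\tag{3.1}$$

*At any such points $\mathbf u_1,\dots,\mathbf u_k$, the left-hand sides converge jointly in distribution to a centered normal vector with covariances $\Sigma(\mathbf u_\ell,\mathbf u_m)$, where*

$$\Sigma(\mathbf u,\mathbf v)=\sigma^{(1)}(\mathbf u,\mathbf v)-\sigma^{(2)}(\mathbf u,\mathbf v)-\sigma^{(2)}(\mathbf v,\mathbf u)+\frac{2}{2-\kappa}\,\sigma^{(3)}(\mathbf u,\mathbf v).$$

The second assertion is Theorem 1 of CLD, who state it for $\kappa\ne1$ and without $(\mathcal B^\circ)$. In that form it is false. Step I of their proof writes (2.1) with an indicator in place of $H$, which discards a bias of order $b_{n,j}^2$. The next result shows that, among bandwidths tending to zero, $(\mathcal B^\circ)$ removes only those for which the published statement fails.

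**Theorem 2.** *Keep the assumptions of Theorem 1, with $(\mathcal B^\circ)$ replaced by $b_n\to0$, and suppose that $C^{(j)}(\mathbf u)f_j'(q_j^{u_j})>0$ for all $j$.*

*(i) The sequence $n^{1/2}\{C_n(\mathbf u)-C(\mathbf u)\}$ converges in distribution to $N\{0,\Sigma(\mathbf u,\mathbf u)\}$ if and only if $(\mathcal B^\circ)$ holds.*

*(ii) If $b_{n,j}=n^{-1/4}$ for all $j$, which $(\mathcal B)$ allows, its limit is normal with variance $\Sigma(\mathbf u,\mathbf u)$ and mean*

$$-\frac{2\tau}{2-\kappa}\sum_{j=1}^dC^{(j)}(\mathbf u)f_j'(q_j^{u_j})<0.$$

The proofs are in Appendices A and B.

## 4. An example

Let $d=2$, with independent standard normal coordinates, and write $\Phi$ and $\phi$ for their distribution function and density. Take $u_1=u_2=\Phi(-1)$, the Epanechnikov kernel ($\tau=1/5$), $\kappa=1/2$, $\mu_j=0.1$, $\tilde h_{n,j}=n^{-1/5}$ and $b_{n,j}=n^{-1/4}$. Every hypothesis of CLD holds. Since $C^{(j)}(\mathbf u)=\Phi(-1)$ and $f_j'(-1)=\phi(1)$, Theorem 2 gives the nonzero limiting mean $-\frac8{15}\Phi(-1)\phi(1)\approx-0.020$.

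## 5. Discussion

Replacing $w$ by 1 in (3.1) gives the expansion of the batch empirical copula; see Segers (2012). The weight $w$ has integral 1, and $w^2$ has integral $2/(2-\kappa)$. This explains why recursion changes only the coefficient of $\sigma^{(3)}$.

CLD also study a smooth estimator $\mathcal C_n$, in which the $i$th indicator in (2.2) is replaced by $\prod_jH\{(\mathcal Q_{i-1,j}^{u_j}-X_{i,j})/h_{i,j}\}$. They assume that $K$ vanishes outside $[-1,1]$ and that $n^{1/2}h_{n,j}^2\to z_j<\infty$. Under these conditions and those of Theorem 1, its limit follows at once. The difference $D_i$ between the product and the indicator is bounded, and it vanishes unless $|X_{i,j}-\mathcal Q_{i-1,j}^{u_j}|\le h_{i,j}$ for some $j$. Hence $\mathbf ED_i^2\to0$, and the martingale part of $\sum_{i\le n}D_i$ is $o_P(n^{1/2})$. By Taylor's formula and Step I below, the mean of $D_i$ given the past is almost surely $i^{-1/2}\{(\tau/2)\sum_jz_j\partial_j^2F(q^{\mathbf u})+o(1)\}$. Therefore

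$$n^{1/2}\{\mathcal C_n(\mathbf u)-C_n(\mathbf u)\}\to\tau\sum_{j=1}^dz_j\,\partial_j^2F(q^{\mathbf u})\quad\text{in probability}.$$

This shift is twice the one printed in Theorem 2 of CLD, the factor coming from $\sum_{i\le n}i^{-1/2}\sim2n^{1/2}$.

## Appendix A. Proof of Theorem 1

*Step I* proves consistency, *Step II* solves the quantile recursion, and *Step III* sums the solution. We use two classical facts.

* **(M)** If $\zeta_n$ are martingale differences with $\sum_n\mathbf E\zeta_n^2/n^2<\infty$, then almost surely $\sum_n\zeta_n/n$ converges and $n^{-1}\sum_{i\le n}\zeta_i\to0$.
* **(L)** Consider a triangular array of centered random vectors, independent within rows and bounded by constants tending to zero. If the covariance matrices of the row sums converge, then the row sums converge weakly to the centered normal law with the limiting covariance.

Throughout, $\mathbf E_n$ is expectation given $\mathbf X_1,\dots,\mathbf X_n$, the symbols $o$ and $O$ are meant almost surely, and $M,c$ are positive deterministic constants that may change from line to line.

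Put $\gamma\equiv1/\kappa>1/2$ and fix $\alpha$ with $\max(0,1-\gamma)<\alpha<1/2$. As $t^{\gamma-2}\le t^{-\alpha-1}$ on $(0,1]$, we have $0\le w(s)\le Ms^{-\alpha}$. For a sequence $x=(x_i)$, define

$$\|x\|_n\equiv n^{-1/2}\sum_{i=1}^n(i/n)^{-\alpha}|x_i|.$$

Any fixed number of terms contributes $o(1)$ to this sum. Summation by parts gives

$$\big\||b|^2\big\|_n\le\beta_n+n^{\alpha-1/2}\sum_{i<n}i^{-\alpha-1/2}\beta_i,\tag{A.1}$$

which tends to zero under $(\mathcal B^\circ)$.

In Steps I and II we fix a coordinate $j$, and write $u,q,Q_n,a_n,b_n$ for the corresponding quantities. Let $p\equiv f_j(q)$ and $Y_n\equiv H\{(Q_{n-1}-X_{n,j})/b_n\}$. Then $\mathbf E_{n-1}Y_n=G_n(Q_{n-1})$, where $G_n(x)\equiv\int F_j(x-b_nt)K(t)\,dt$ is nondecreasing. Put

$$e_n\equiv p(Q_n-q),\qquad\xi_n\equiv\frac p{a_{n-1}}(Y_n-\mathbf E_{n-1}Y_n).$$

The $\xi_n$ are martingale differences bounded by $p/\mu_j$, and (2.1) reads

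$$e_n-e_{n-1}=-\frac\gamma n\Big[\xi_n+\frac p{a_{n-1}}\{G_n(Q_{n-1})-u\}\Big].\tag{A.2}$$

For $x$ near $q$ and all real $y$, we have $|F_j(x+y)-F_j(x)-f_j(x)y|\le My^2$. This follows from Taylor's formula for small $y$, and from the boundedness of $F_j$ otherwise. By $(\mathcal K)$, on a fixed neighborhood of $q$,

$$|G_n-F_j|\le Mb_n^2.\tag{A.3}$$

***Step I.*** We show that $e_n\to0$ and $a_n\to p$ almost surely. Fix a small $\varepsilon>0$. If $e_{n-1}>\varepsilon$, monotonicity and (A.3) give $G_n(Q_{n-1})-u\ge G_n(q+\varepsilon/p)-u\ge c-Mb_n^2$. Since $\mu_j\le a_{n-1}\le M\log(n+1)$, we then have

$$e_n-e_{n-1}\le-\frac c{n\log(n+1)}+r_n,\qquad r_n\equiv\frac{Mb_n^2-\gamma\xi_n}n.$$

The series $\sum r_n$ converges by $(\mathcal B)$ and (M), while $\sum1/\{n\log(n+1)\}$ diverges. So every excursion of $e_n$ above $\varepsilon$ ends. An excursion that starts at time $m$ stays below $\varepsilon+M/m+\sup_{n\ge m}\sum_{m<i\le n}r_i$, which tends to $\varepsilon$ as $m\to\infty$. Thus $\limsup e_n\le\varepsilon$, and by symmetry $e_n\to0$.

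Next, if $\ell$ is the Lipschitz constant of $K$, then $K\ge K(t)/2$ within distance $K(t)/(2\ell)$ of $t$. Hence $t^2K(t)^2\le4\ell\int_{|s|\ge|t|}s^2K(s)\,ds\to0$ as $|t|\to\infty$, and in particular $K$ is bounded. It follows that

$$\int K_h(x-y)\,dF_j(y)\to p\qquad\text{as }(x,h)\to(q,0).$$

Indeed, the range $|x-y|\le\varepsilon$ contributes $\int_{|t|\le\varepsilon/h}f_j(x-ht)K(t)\,dt\to p$, and the rest is at most $\varepsilon^{-1}\sup_{|t|>\varepsilon/h}|t|K(t)\to0$. The conditional means of the summands of $f_{n,j}^{u_j}$ therefore tend to $p$. The $i$th summand is bounded by $M/\tilde h_{i,j}$, so $(\mathcal B)$ and (M) yield $f_{n,j}^{u_j}\to p$. As $p>\mu_j$, we get $a_n\to p$.

***Step II.*** Multiplying (A.2) by $n^\gamma$ gives $n^\gamma e_n-(n-1)^\gamma e_{n-1}=-\gamma n^{\gamma-1}(\xi_n+\eta_n)$, where

$$\eta_n\equiv\frac p{a_{n-1}}\{G_n(Q_{n-1})-u\}-\frac n\gamma\{1-(1-1/n)^\gamma\}\,e_{n-1}.$$

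This telescopes to

$$e_m=-\gamma m^{-\gamma}\sum_{i=1}^mi^{\gamma-1}(\xi_i+\eta_i).\tag{A.4}$$

By Step I, $p/a_{n-1}\to1$ and $F_j(Q_{n-1})-u=\{1+o(1)\}e_{n-1}$. The linear terms in $\eta_n$ thus cancel, and by (A.3),

$$\eta_n=\rho_n+o(1)e_{n-1},\qquad\rho_n\equiv\frac p{a_{n-1}}(G_n-F_j)(Q_{n-1})=O(b_n^2).\tag{A.5}$$

Let $L_m$ be the part of (A.4) that involves the $\xi_i$. By orthogonality and $\gamma>1/2$, we have $\mathbf EL_m^2\le M/m$, whence $\mathbf E\|L\|_n\le M$. Now

$$\|e\|_n\le\|L\|_n+M\|\eta\|_n,\qquad\|\eta-\rho\|_n=o(1)(1+\|e\|_n).\tag{A.6}$$

The first relation is Hardy's inequality: insert (A.4), exchange the sums, and use $\sum_{m\ge i}m^{-\alpha-\gamma}\le Mi^{1-\alpha-\gamma}$, which holds because $\alpha+\gamma>1$. The second follows from (A.5).

Since $\|\rho\|_n\to0$ by (A.1), substituting the second relation into the first gives $\{1-o(1)\}\|e\|_n\le\|L\|_n+o(1)$. Therefore

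$$\|e\|_n=O_P(1),\qquad\|\eta\|_n=o_P(1).\tag{A.7}$$

***Step III.*** We restore the index $j$ and suppress $\mathbf u$. With $V_i\equiv\mathbf 1(\mathbf X_i\le\boldsymbol{\mathcal Q}_{i-1})-F(\boldsymbol{\mathcal Q}_{i-1})$,

$$n(C_n-C)=\sum_{i=1}^nV_i+\sum_{m=0}^{n-1}\{F(\boldsymbol{\mathcal Q}_m)-F(q)\}.$$

Let $\theta_m\equiv\int_m^{m+1}(m/t)^\gamma dt$, which tends to 1. Since $\partial_jF(q)=C^{(j)}f_j(q_j)$, Step I gives $F(\boldsymbol{\mathcal Q}_m)-F(q)=\sum_j\{C^{(j)}\theta_m+o(1)\}e_{m,j}$. We insert (A.4) in the main term and exchange the sums. As

$$\gamma i^{\gamma-1}\sum_{m=i}^{n-1}\theta_mm^{-\gamma}=\gamma i^{\gamma-1}\int_i^nt^{-\gamma}dt=w(i/n),$$

we obtain

$$n^{1/2}(C_n-C)=n^{-1/2}\sum_{i=1}^n\Big\{V_i-w(i/n)\sum_jC^{(j)}(\xi_{i,j}+\eta_{i,j})\Big\}+o(1)\Big(1+\sum_j\|e_{\cdot,j}\|_n\Big).\tag{A.8}$$

By (A.7) and $w(s)\le Ms^{-\alpha}$, the last term and the terms in $\eta$ are $o_P(1)$.

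To reach (3.1), it remains to replace $V_i$ by $A_i$, and $\xi_{i,j}$ by $\mathbf 1(X_{i,j}\le q_j)-u_j$. In either case the errors $\Delta_i$ are bounded martingale differences. Moreover,

$$\mathbf E_{i-1}|\mathbf 1(\mathbf X_i\le\boldsymbol{\mathcal Q}_{i-1})-\mathbf 1(\mathbf X_i\le q)|\le\sum_j|F_j(Q_{i-1,j})-u_j|,$$

$$\mathbf E_{i-1}|Y_{i,j}-\mathbf 1(X_{i,j}\le q_j)|\le\int|F_j(Q_{i-1,j}-b_{i,j}t)-u_j|K(t)\,dt,$$

and $|F_j(x)-u_j|\le M|x-q_j|$ for all $x$. Step I and bounded convergence thus give $\mathbf E\Delta_i^2\le o(1)+M|b_i|$. By $(\mathcal B)$ and Kronecker's lemma, $n^{-1}\sum_{i\le n}|b_i|^2\to0$, so that $n^{-1}\sum_{i\le n}\mathbf E\Delta_i^2\to0$. Each replacement changes (A.8) by a variable whose second moment is at most

$$\frac Mn\sum_{i=1}^n(i/n)^{-2\alpha}\mathbf E\Delta_i^2\le Ms^{1-2\alpha}+\frac{Ms^{-2\alpha}}n\sum_{i=1}^n\mathbf E\Delta_i^2$$

for any $s\in(0,1)$, as is seen by splitting the sum at $i=sn$. Letting $n\to\infty$ and then $s\to0$ proves (3.1).

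The normalized summands in (3.1) are independent, centered and bounded by $Mn^{\alpha-1/2}\to0$. Since $w$ is monotone, the Riemann sums of $w$ and $w^2$ converge to

$$\int_0^1w=\gamma\int_0^1t^{\gamma-1}dt=1,\qquad\int_0^1w^2=\gamma^2\int_0^1\!\!\int_0^1(st)^{\gamma-2}\min(s,t)\,ds\,dt=\frac{2\gamma}{2\gamma-1}=\frac2{2-\kappa}.$$

The covariances of the sums at $\mathbf u_1,\dots,\mathbf u_k$ therefore converge to $\Sigma(\mathbf u_\ell,\mathbf u_m)$, and (L) completes the proof. $\square$

## Appendix B. Proof of Theorem 2

Write $Z_n$ for the left-hand side of (3.1) and $S_n$ for the normalized sum on its right. In Appendix A, Condition $(\mathcal B^\circ)$ served only to show that $\|\rho\|_n\to0$. Without it, (A.1) gives $\|\rho\|_n=O(\lambda_n)$, where $\lambda_n\equiv1+\max_{m\le n}\beta_m$. Then (A.6) gives $\|e\|_n=O_P(\lambda_n)$ and $\|\eta-\rho\|_n=o_P(\lambda_n)$. Step III now yields

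$$Z_n=S_n-R_n+o_P(\lambda_n),\qquad R_n\equiv n^{-1/2}\sum_{i=1}^nw(i/n)\sum_jC^{(j)}\rho_{i,j},\tag{B.1}$$

and $S_n$ still converges weakly to $N\{0,\Sigma(\mathbf u,\mathbf u)\}$. Since $b_n\to0$, Step I, Taylor's formula and dominated convergence, with the bound preceding (A.3), give

$$\rho_{i,j}=\{\tau f_j'(q_j)/2+o(1)\}\,b_{i,j}^2.\tag{B.2}$$

*Proof of (i).* Sufficiency is Theorem 1. Conversely, suppose that $Z_n$ has the stated limit. By (B.2), the sign assumption and $w\ge w(1/2)>0$ on $(0,1/2]$, we have $R_{2n}\ge c\beta_n-o(1)$. Hence

$$Z_{2n}\le S_{2n}-c\beta_n+o_P(\lambda_{2n}).\tag{B.3}$$

Both $Z_{2n}$ and $S_{2n}$ are tight, so $\beta_n\le M+o(\lambda_{2n})$. If $\lambda_n\to\infty$, taking maxima gives $\lambda_n=o(\lambda_{2n})$, and $\lambda_{2^m}$ grows faster than $2^m$. This is impossible, because $(\mathcal B)$ implies $\lambda_n=O(n^{1/2})$. Thus $\lambda_n$ is bounded and the remainder in (B.3) is $o_P(1)$. As $Z_{2n}$ and $S_{2n}$ have the same limit law, (B.3) forces $\beta_n\to0$.

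*Proof of (ii).* Here $b_{i,j}^2=i^{-1/2}$, so $\lambda_n$ is bounded. By (B.2), almost surely,

$$R_n\to\frac\tau2\sum_jC^{(j)}f_j'(q_j)\int_0^1w(s)s^{-1/2}ds.$$

The integral equals $2\gamma\int_0^1t^{\gamma-3/2}dt=4/(2-\kappa)$, and the claim follows from (B.1). $\square$
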